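# Blind Compression of Quantum Sources with Renewal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a memoryless source, the optimal rates of blind quantum data compression, with or without entanglement, are read off from the Koashi–Imoto decomposition. We treat sources that emit independent words of random length, in arbitrary mixed states, without marking where a word ends. Every irreducible aperiodic finite Markov source is of this kind. For aperiodic word lengths of finite mean, with finitely many words of each length, and under a non-locking condition, we find the complete region of qubit and ebit rates and prove a strong converse. The condition holds for Markov sources with linearly independent signal states, and it cannot be dropped.

The answer is a multi-letter formula, but it differs from the memoryless formula applied to long blocks. There are sources of entropy rate close to $\log d$ in which no block has any classical or redundant part, and which can nevertheless be compressed to $O(d^{-2}\log d)$ qubits per site. No computable expression can replace our formula: it is undecidable whether a non-locking source is incompressible even with entanglement, or compressible to $\epsilon$ qubits per site without it.

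## I. Quantum sources with memory

Schumacher showed that a memoryless source of pure states can be compressed to its von Neumann entropy [1], and the entropy rate plays the same role for ergodic sources [2]. A blind encoder, who sees only the quantum states, has two ways to do better. Part of the source may be classical, in the sense that it can be measured without disturbance [3]. Khanian and Winter proved that entanglement then saves half the entropy of that part [4]. For mixed states, part of the source may also be redundant, and Koashi and Imoto showed that this is exactly the part that need not be sent [5], [6]. The two effects together determine the qubit–ebit rate region [7], for which Kuroiwa recently proved an exponential strong converse [8].

The results [3]–[8] concern memoryless sources, and we know of no counterpart with memory. The difficulty is that the classical and redundant parts depend discontinuously on the source. What happens at the two ends of a block can destroy them throughout the block.

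We consider the following model. A **source** consists of a countable set of *words* $x$, each with a probability $p(x)>0$, a length $\ell(x)\ge1$, and a state $\rho_x$ on $A^{\otimes\ell(x)}$, where $|A|<\infty$. The states may be mixed, and entangled across their sites. We assume throughout that there are finitely many words of each length, that the lengths have greatest common divisor one, and that their mean $\bar\ell$ is finite.

Independent words are laid end to end, forming a stationary random tiling $X$ of $\mathbb Z$. The sites are in the tensor product of the word states, whose restriction to the sites $1,\dots,n$ we denote by $\rho_X^{A^n}$. We say there is a *cut* at $i$, and write $Z_i=1$, if a word ends at site $i$; otherwise $Z_i=0$. The encoder is not told where the cuts are.

If all lengths are one, this is a memoryless source. A **Markov source** is a stationary, irreducible, aperiodic chain $(\xi_i)$ on a finite set that emits a state $\rho_{\xi_i}$ at site $i$. It fits the model when we cut after each visit to a fixed state of the chain.

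We use three facts of renewal theory. A cut at $i$ has probability $1/\bar\ell$. Given that cut, the words on either side are independent with law $p$. The parts of the tiling that meet $(-\infty,0]$ and $[g,\infty)$ become independent in total variation as $g\to\infty$.

Our main result is Theorem 5. Its code replaces the source states by extensions of lower entropy, an idea used by Horodecki for visible compression [9]. Here this must be done blindly, and in a way that is insensitive to the ends of the block. We find the extensions by a noncommutative form of the entropy increment method for random walks on groups [10]. Related classical statements about insensitivity to boundaries appear in [11], [12].

**Further notation.** Logarithms are binary. We write $S$ for all entropies, $h_2$ for the binary entropy, $D$ for the relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For a state $\rho$ on $B$, its canonical purification $|\sqrt\rho\rangle\in B\otimes\bar B$ is the operator $\sqrt\rho$ viewed as a vector. This construction respects tensor products and direct sums. Monotonicity of the Petz–Rényi divergences in their order gives
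$$\langle\sqrt\rho|\sqrt\sigma\rangle=\operatorname{Tr}\sqrt\rho\sqrt\sigma\ \ge\ 2^{-D(\rho\|\sigma)/2}.\tag{1}$$

## II. Compression and the Koashi–Imoto decomposition

Alice and Bob share a maximally entangled state on $A_0B_0$. Alice applies a channel $A^nA_0\to M$ and sends $M$ to Bob, who applies a channel $MB_0\to A^n$. The rates are $Q=\frac1n\log|M|$ and $E=\frac1n\log|A_0|$. If $\hat\rho_X$ is the output for the tiling $X$, the fidelity of the code is
$$\overline F=\mathbb E\,F\big(\rho_X^{A^n},\hat\rho_X\big).$$
A pair $(E,Q)$ of nonnegative numbers is *achievable* if there are codes for all $n$ whose rates converge to it and whose fidelities converge to one.

We recall the Koashi–Imoto theorem [6], [13]. The joint support of a finite ensemble $\mathcal E=\{p(x),\rho_x\}$ has a unique decomposition $\bigoplus_yK_y\otimes N_y$ with the following two properties. The states have the form
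$$\rho_x=\bigoplus_y q(y|x)\,\rho_{xy}^{K_y}\otimes\pi_y^{N_y},\tag{2}$$
where $\pi_y$ has full rank and does not depend on $x$. Moreover, every channel on the support that fixes all the $\rho_x$ has its Kraus operators in the algebra $\mathcal N=\bigoplus_y\mathbb 1\otimes\mathcal B(N_y)$.

We call $Y$ the classical part and $N$ the redundant part. The decomposition of a product of ensembles is the product of their decompositions [6]. By "the system $YN$" we mean the output of the channel that measures $y$ and discards $K_y$. Entropies of an ensemble refer to its average state.

**Remark 1.** For the memoryless source $\mathcal E$, the achievable pairs are those with
$$Q\ge S(A)-S(N|Y)-\tfrac12S(Y),\qquad Q+E\ge S(A)-S(N|Y)$$
[7]. At any fixed pair outside this region the fidelity tends to zero [8]. ∎

Put $W=\bigoplus_y\bar N_y$, and replace each $\pi_y$ in (2) by its canonical purification. We call the resulting states the *mirror extension* of $\mathcal E$, and $W$ its *mirror*. On average,
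$$\begin{gathered}S(W)=S(YN),\qquad S(W|YN)=-S(N|Y),\\ I(W:A)=I(W:YN)=\Gamma(\mathcal E):=S(Y)+2S(N|Y).\end{gathered}\tag{3}$$

**Lemma 2.** *Let $\mathcal E'$ be obtained by conditioning $\mathcal E$ on an event. Let $Y',N',W'$ be its classical part, redundant part and mirror, while $Y,N$ still refer to $\mathcal E$. With entropies evaluated on $\mathcal E'$:*

1. *On the support of $\mathcal E'$, the system $YN$ is obtained from $Y'N'$ by a channel.*
2. *$S(N|Y)\le S(N'|Y')$ and $S(YN)\le S(Y'N')$.*
3. *$I(W':YN)\ge S(Y)+2S(N|Y)$.*

*Proof.* Consider the channel that measures $y$ and resets $N_y$ to $\pi_y$. Its Kraus operators span $\mathcal N$. By (2), they preserve the support of $\mathcal E'$, and the channel fixes every state of $\mathcal E'$. Hence the restriction of $\mathcal N$ to that support lies in the corresponding algebra of $\mathcal E'$.

Each $N'_z$ therefore carries a representation of $\mathcal N$, and the channel fixes $\pi'_z$. It follows that
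$$N'_z=\bigoplus_yL_{zy}\otimes N_y,\qquad \pi'_z=\bigoplus_y\lambda_{zy}\otimes\pi_y$$
for some spaces $L_{zy}$ and operators $\lambda_{zy}\ge0$.

Measuring $y$ and discarding $z$ and $L_{zy}$ proves point 1. The form of $\pi'_z$ gives $S(N'|Y')\ge S(Y|Y')+S(N|Y)$, which implies point 2. For point 3, apply the channel of point 1 to $Y'N'$ and its conjugate to $W'$. The result is a mixture of the states $|\sqrt{\pi_y}\rangle$, with mutual information $S(Y)+2S(N|Y)$. ∎

## III. Complete rate region

Let $\mathcal E_n$ be the ensemble on $A^n$ obtained by conditioning the source on cuts at $0$ and $n$. It is defined for all large $n$, and its members consist of whole words.

For a window of sites $I=(a,b]$, the *flag* $T_I=(u,v)$ records the first and the last cut in $[a,b]$. Its length is $L_I=v-u$. If there is no such cut, the flag is $\emptyset$ and $L_I=0$. Let $X_I$ consist of the flag and the words between $u$ and $v$. These words define a state $\rho_X^I$ on
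$$B_I=\mathbb C\oplus\bigoplus_{(u,v)}A_{u+1}\otimes\cdots\otimes A_v,$$
and hence an ensemble $\mathcal E_I$. Its decomposition is the direct sum, over the flags, of those of $\mathcal E_{L_I}$.

Given the flags of disjoint windows, the $X_I$ are independent copies of the ensembles $\mathcal E_{L_I}$, and they are independent of the remaining words. By stationarity, the distance from a point to the next cut has a fixed law, and so $\mathbb E(|I|-L_I)=o(|I|)$.

**Lemma 3.** *The limits*
$$s=\lim_n\tfrac1nS(A^n)_{\mathcal E_n},\qquad r=\lim_n\tfrac1nS(N|Y)_{\mathcal E_n},\qquad h=\lim_n\tfrac1nS(Y)_{\mathcal E_n}$$
*exist. They are unchanged if $\mathcal E_n$ is replaced by $\mathcal E_{(0,n]}$, and $s$ is the entropy rate of the source.*

*Proof.* Let $f$ be the total entropy, $S(N|Y)$ or $S(YN)$. Each is additive on products and lies between zero and the logarithm of the dimension. For any function $T$ of the label, Lemma 2 gives
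$$f(\mathcal E)\le\mathbb E f(\mathcal E\text{ given }T)+S(T).$$

Write $f_n=f(\mathcal E_n)$ and $f^*=\limsup f_n/n$. Divide $(0,n]$ into windows of length $m$ and a remainder, and let $T$ consist of the flags of these windows. Cuts at both $0$ and $n$ have probability tending to $\bar\ell^{-2}>0$. Thus, even given these cuts, the empirical distribution of the flags converges in probability to the stationary one, by the ergodic theorem. With $L=L_{(0,m]}$, we obtain
$$mf^*\le\mathbb Ef_L+\mathbb E(m-L)\log|A|+2\log(m+2)=\mathbb Ef_L+o(m).$$
On the other hand, $f_l\le mf^*+o(m)$ uniformly in $l\le m$, and $\Pr\{L=m\}\to\bar\ell^{-2}$. This forces $f_m\ge mf^*-o(m)$, so the limits exist.

Finally, the flag has entropy $O(\log n)$, and on average $o(n)$ sites lie outside the flagged stretch. This proves the other assertions. ∎

**Definition 4.** A source is *non-locking* if, for every fixed $c$,
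$$I(Z_0\ldots Z_c:Z_{n-c}\ldots Z_n\,|\,A^n)\longrightarrow0\qquad(n\to\infty).$$

Distant cuts are nearly independent in any case. The condition asks that they remain so for someone who holds all the sites between them. We give a criterion for Markov sources in Section VI.

**Theorem 5.** *For a non-locking source, $(E,Q)$ is achievable if and only if*
$$Q\ge s-r-\tfrac12h,\qquad Q+E\ge s-r.\tag{4}$$
*In particular, the optimal rate is $s-r$ without entanglement and $s-r-\frac12h$ with unlimited entanglement.*

*For every source, locking or not, codes whose rates converge to a pair violating (4) have fidelity tending to zero.*

The converse is a reduction to the memoryless case, and we give it first. Achievability needs two further lemmas.

*Proof of the converse.* Suppose the rates converge to $(E,Q)$ and $\overline F\ge\eta>0$ for infinitely many $n$. Fix integers $m$ and $k$, and let $L=L_{(0,m]}$. For each possible value $l$ of $L$ put $n_l=\lceil k\Pr\{L=l\}\rceil-1$, and define the finite ensemble $\mathcal G=\bigotimes_l\mathcal E_l^{\otimes n_l}$.

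Divide the block into windows of length $m$, and let $n'=\lfloor n/(mk)\rfloor$. With probability tending to one, there are at least $n'n_l$ windows with flag length $l$, for every $l$. Select the first $n'n_l$ of them. We can fix all the flags, and all the words outside the selected stretches, so that the selection is possible and the conditional fidelity is at least $\eta/2$.

The selected stretches now carry exactly $\mathcal G^{\otimes n'}$. Alice can prepare the fixed words herself, and Bob can discard their sites, which does not lower the fidelity. This gives codes for the memoryless source $\mathcal G$ with fidelity at least $\eta/2$. By Remark 1 and additivity,
$$mkQ\ge\sum_ln_l\big[S(A^l)-S(N|Y)-\tfrac12S(Y)\big]_{\mathcal E_l},$$
and the same bound without the last term holds for $mk(Q+E)$. Let $k\to\infty$ and then $m\to\infty$. Lemma 3 gives (4). ∎

For achievability, Alice would like to discard the redundant part of $\mathcal E_J$ for a large window $J$, but she does not know its flag. The first lemma lets her produce a substitute flag that looks correct from the interior of the window. Let $\omega$ denote the source with every word canonically purified. Let $\bar B_I$ hold the purifying systems of the words in $X_I$, and let $A_J$ denote all the sites of $J$.

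**Lemma 6.** *For a non-locking source and $\epsilon>0$ there is an $m$ with the following property. For all windows $J=(a,b]$ and $I=(a+m,b-m]$ there is an isometry $H:A_J\to B_JG$, with $|G|$ bounded independently of $J$, such that*
$$\big\|\operatorname{Tr}_GH\omega^{X_I\bar B_IA_J}H^\dagger-\omega^{X_I\bar B_IB_J}\big\|_1\le\epsilon.$$

*Proof.* We use universal recovery [14]. For every state on $CB$ there is a channel $B\to CB$ that reconstructs any extension on $CBR$ from its $BR$ marginal, with fidelity at least $2^{-I(C:R|B)/2}$.

Let $\delta=\epsilon/10$ and take $a=0$. Choose $c$ such that $[0,c]$ contains a cut with probability at least $1-\delta$, and put $C=Z_0\ldots Z_c$. For $j\ge m_0\ge c$, the chain rule gives
$$I(C:A_{(m_0,j]}Z_j|A^{m_0})=I(C:A^j)-I(C:A^{m_0})+I(C:Z_j|A^j).$$
The sequence $I(C:A^j)$ is nondecreasing and bounded, and the last term tends to zero by Definition 4. So for large $m_0$ the left side is small for all $j\ge m_0$.

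The event $Z_j=1$ has probability $1/\bar\ell$. We may therefore choose $m_0$ and a single channel $A^{m_0}\to CA^{m_0}$ that, for every $j\ge m_0$, reconstructs the state of $CA^j$ *given a cut at $j$* to within $\delta$ in trace norm. Choose such a channel for the right end as well, with the same $m_0$.

Let $u$ be the last cut at or before $a+m$, and $v$ the first cut at or after $b-m$. For large $m$ we have $u\ge a+m_0$ and $v\le b-m_0$ with probability at least $1-2\delta$. Condition on such $u,v$ and on the words between them, which determine $X_I$. The two sides are then independent, each conditioned only on its cut. Hence the two channels produce the cut patterns at both ends with error at most $2\delta$.

Finally, read the flag from these patterns and discard the sites outside it, using the end of $J$ if a pattern shows no cut. On the true patterns this produces $B_J$, except with probability $2\delta$. The total error is at most $4\delta+2\delta+4\delta$. The whole channel acts only on the margins, so it has a dilation $H$ with bounded environment. ∎

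Alice cannot simply discard $N$ on the basis of the substitute flag. The discarded system could reveal the flag, and then $H$ could not be undone. We need an operation that is almost the same for $J$ as for $I$.

A *compatible extension* of $\mathcal E_I$ to a system $W$ is a family of states
$$\tau^I_X=\bigoplus_yq(y|X_I)\,\rho_{X_Iy}\otimes\tau^I_y,\tag{5}$$
where $\tau^I_y$ is a state on $N_yW$ with marginal $\pi_y$. For $I\subset J$ we write $\rho^J_X=\rho^I_X\otimes\sigma_X$, so that $\sigma_X$ is the state of the additional words. Constants in $O(\epsilon)$ depend only on $|A|$.

**Lemma 7.** *Fix $m$ and $0<\epsilon<\frac13$. For all large $n$ there are windows $J=(a,b]\subset(0,n]$ and $I=(a+m,b-m]$, with $|J|\ge(1-2\epsilon)n$, and compatible extensions $\tau^I,\tau^J$ to a common system $W$ of dimension at most $(n+2)^2|A|^n$, such that*
$$\mathbb E\,D\big(\tau^I_X\otimes\sigma_X\,\big\|\,\tau^J_X\big)\le\epsilon.\tag{6}$$
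*Moreover, the average of $\tau^J_X$ satisfies*
$$S(B_JW)\le n\big(s-r+O(\epsilon)\big),\qquad S(W)\ge n\big(h+r-O(\epsilon)\big).\tag{7}$$

*Proof.* Put $k=m\lfloor\epsilon n/m\rfloor$ and $I_0=(k,n-k]$. Replace the words of $X_{I_0}$ by the mirror extension of $\mathcal E_{I_0}$, with mirror $W$, and leave all other words unchanged. This defines an extension $\zeta$ of the source.

For any window $I\supset I_0$, the average state of $Y_IN_IW$ under $\zeta$ has the form $\bigoplus_yq(y)\tau_y^I$, where $\tau_y^I$ has marginal $\pi_y$. We use these states in (5), and we set
$$g(I)=S(W|Y_IN_I)_\zeta.$$
We show that the increments of $g$ are the divergences in (6), and that its total increase is $o(n)$.

*1. Increments.* We claim that for $I_0\subset I\subset J$,
$$\mathbb E\,D\big(\tau^I_X\otimes\sigma_X\,\big\|\,\tau^J_X\big)=g(J)-g(I).\tag{8}$$

Write $\tau'_X=\tau^I_X\otimes\sigma_X$. Condition on $T_I$ and on all words outside $X_I$. By construction, $\tau'$ and $\zeta$ then have the same average state on $Y_IN_IW$. The conditioned ensemble on $B_J$ is the product of $\mathcal E_{L_I}$ with a fixed state. By point 1 of Lemma 2, $Y_JN_J$ is obtained from $Y_IN_I$ by a channel. Removing the conditioning, we conclude that $\tau'$ and $\zeta$ have the same average state on $Y_JN_JW$.

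In particular, $\tau'_X$ is supported in $\bigoplus_yK_y\otimes\operatorname{supp}\tau^J_y$. Since it also extends $\rho^J_X$, its support lies in that of $\tau^J_X$. On the latter support,
$$\log\tau^J_X-\log\rho^J_X=\bigoplus_y\mathbb 1\otimes(\log\tau^J_y-\log\pi_y)=:\Lambda,$$
an observable of $Y_JN_JW$ that does not depend on $X$. Therefore
$$D(\tau'_X\|\tau^J_X)=-S(W|B_J)_{\tau'_X}-\operatorname{Tr}\tau'_X\Lambda.$$
By (5), the first term averages to $-g(I)$. The second may be averaged under $\zeta$, where it gives $g(J)$. This proves (8).

*2. Total increase.* Let $YN$ belong to the whole window $(0,n]$. Let $T$ consist of the flags of $(0,k]$, $I_0$ and $(n-k,n]$, so that $S(T)=O(\log n)$. Given $T$, the ensemble $\mathcal E_{(0,n]}$ is the product of the ensemble of $X_{I_0}$ and an ensemble $\mathcal R_T$ of the other words. The latter is in turn a product of two ensembles $\mathcal E_l$, from the two outer windows, and an ensemble on $o(n)$ sites on average. With $\gamma=h+2r$, Lemma 3 gives
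$$\mathbb E\,\Gamma(\mathcal R_T)\le2k\gamma+o(n).$$

Adjoin the mirror $W'$ of $\mathcal R_T$. Then $WW'$ is the mirror of the conditioned ensemble, and point 3 of Lemma 2 yields
$$I(WW':YN|T)\ge\Gamma(\mathcal E_{(0,n]})-S(T)=n\gamma-o(n).$$
Given $T$, the system $W'$ is correlated only with the sites of $\mathcal R_T$. By data processing and (3),
$$I(W':YN|WT)\le\mathbb E\,\Gamma(\mathcal R_T).$$
Subtracting, and removing $T$ at the cost of another $S(T)$, we find
$$I(W:YN)\ge(n-2k)\gamma-o(n).$$
But $I(W:Y_{I_0}N_{I_0})=\Gamma(\mathcal E_{I_0})=(n-2k)\gamma+o(n)$. Hence
$$g((0,n])-g(I_0)=o(n).\tag{9}$$

*3. Choice of the windows.* Enlarge $I_0$ to $(0,n]$ in $k/m$ steps, adding $m$ sites on each side at each step. The increments of $g$ are nonnegative by (8). Their number is linear in $n$, and their sum is $o(n)$ by (9). So for large $n$ one step $I\subset J$ has increment at most $\epsilon$, which is (6).

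For this $J$, equations (3), (5) and (9) give
$$S(B_JW)=S(B_J)+g(J)\le ns-(n-2k)r+o(n),$$
$$S(W)=S(Y_{I_0}N_{I_0})=(n-2k)(h+r)+o(n).$$
This proves (7). ∎

*Proof of the achievability part of Theorem 5.* We first construct an operation on one block, and then compress several blocks together.

*1. One block.* Given $\epsilon$, take $m$ from Lemma 6, then $I,J,\tau^I,\tau^J$ from Lemma 7, and the isometry $H$ for these windows.

The vectors $|\sqrt{\pi_y}\rangle$ and $|\sqrt{\tau^J_y}\rangle$ have the same marginal on $\bar N_y$. So an isometry $V_y:N_y\to N_yW\bar W$ maps the first to the second. Put $V=\bigoplus_y\mathbb 1\otimes V_y$, and extend it isometrically to the rest of $B_J$. This single isometry satisfies
$$V\big|\sqrt{\rho^J_X}\big\rangle=\big|\sqrt{\tau^J_X}\big\rangle\qquad\text{for all }X.$$
Alice applies $VH$ and keeps $\bar W$. Her message $M$ consists of $B_JWG$ and the sites of the block outside $J$. Bob discards $W$ and applies a channel that inverts the isometry $H$.

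To bound the error, note that $|\sqrt{\tau^I_X}\rangle$ purifies $\rho^I_X$. Hence there is an isometry $U_X:\bar B_I\to\bar B_IW\bar W$, depending only on $X_I$, with
$$U_X\big|\sqrt{\rho^I_X}\big\rangle=\big|\sqrt{\tau^I_X}\big\rangle.$$
It acts on purifying systems alone. Controlled on $X_I$, the operator $U_X^\dagger V$ is a contraction on $X_I\bar B_IB_J$. By (1), (6) and convexity, its expectation in $\omega$ is
$$\mathbb E\,\big\langle\sqrt{\tau^I_X\otimes\sigma_X}\,\big|\sqrt{\tau^J_X}\big\rangle\ge2^{-\epsilon/2}\ge1-\epsilon.$$
By Lemma 6, this expectation changes by at most $\epsilon$ when $B_J$ is produced by $H$.

Let $|\Psi_X\rangle$ be the purified state of all words meeting any fixed interval that contains the block. We have shown that
$$\mathbb E\,\big\|VH|\Psi_X\rangle-HU_X|\Psi_X\rangle\big\|^2\le4\epsilon.$$
On the second vector, Bob's operation restores the state of all the sites exactly. Thus the encoding and decoding together disturb the source by at most $4\sqrt\epsilon$ in average trace norm, including its correlations with sites outside the block.

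The average state of $B_J$ produced by $H$ is within $\epsilon$ of the true one. By (7) and Fannes' inequality,
$$S(M)\le n(s-r+O(\epsilon)),\qquad S(\bar W)\ge n(h+r-O(\epsilon)).\tag{10}$$
Let $\Theta^{RM\bar W}$ purify the average state of $M\bar W$. Then $S(R)=S(A^n)=ns+o(n)$, so
$$\tfrac12I(M:R)=\tfrac12\big(S(M)+S(R)-S(\bar W)\big)\le n\big(s-r-\tfrac12h+O(\epsilon)\big).\tag{11}$$
For large $n$ all three systems have dimension at most $2^{cn}$, with $c$ depending only on $|A|$.

*2. Sending the messages.* Fix a rate slack $\delta$ and an error $\eta$. We apply state splitting [15] to $\Theta^{\otimes\nu}$, checking that $\nu$ can be chosen independently of $n$ and $\epsilon$.

For each marginal of $\Theta$, the logarithm of an eigenvalue drawn according to that marginal has variance $O(n^2)$. By Chebyshev's inequality, each marginal of $\Theta^{\otimes\nu}$ has weight $1-O(1/(\nu\delta^2))$ on eigenvalues within a factor $2^{\nu n\delta/4}$ of $2^{-\nu S}$, where $S$ is its single-copy entropy. Project onto these three subspaces, and let $d_R$ be the dimension of the one for $R$. Embed the projected message in $M_1M_2$, where, up to rounding,
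$$\log|M_1|=\nu\big(\tfrac12I(M:R)+n\delta\big),\qquad\log|M_2|=\tfrac\nu2I(M:\bar W).$$

The decoupling theorem [15] provides a unitary on $M_1M_2$ after which $M_2$ is close to maximally mixed and independent of the reference. The squared trace-norm error is at most $d_R|M_2|/|M_1|$ times the purity of $\bar W^\nu$, which is $O(2^{-\nu n\delta/2})$. By Uhlmann's theorem, Alice can therefore arrange for Bob's half of a shared maximally entangled state to serve as $M_2$. She sends $M_1$, and he undoes the unitary. The error is at most $\eta$ once $\nu$ is large in terms of $c,\delta,\eta$.

*3. The code.* Fix this $\nu$, and choose $\epsilon\le\delta$ with $4\nu\sqrt\epsilon\le\eta$. Divide the input into $\nu$ equal blocks separated by gaps of a large constant length. The gaps and any remainder are sent uncompressed. By mixing, the average state of the blocks is as close as we wish to a product. By Uhlmann's theorem, the protocol of step 2 then works with error $2\eta$ on a purification of the actual state. The $\nu$ operations of step 1 add an error of at most $\eta$.

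By (10) and (11), for all large input lengths the code has
$$Q\le s-r-\tfrac12h+O(\delta),\qquad Q+E\le s-r+O(\delta).$$
Here $\delta$ and $\eta$ are arbitrary. Any ebit can be replaced by a transmitted qubit, and resources may be left unused, so we obtain all of (4). ∎

## IV. Redundancy that no block displays

One might expect to obtain the optimal rates by applying Remark 1 to the block ensemble $\{\rho_X^{A^n}\}$ and dividing by $n$. We now show that this can be wrong by almost the whole entropy of the source.

We use the following observation. Suppose the linear span of an ensemble contains the projector onto its support. A channel fixing the ensemble is then unital, so its fixed points commute with its Kraus operators. Hence the Koashi–Imoto decomposition is the block decomposition of the algebra generated by the states. The spaces $N_y$ are its multiplicity spaces, and the $\pi_y$ are maximally mixed.

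**Theorem 8.** *Let $d\ge3$ and $\delta>0$, and let $t>\frac12$ solve $t(1-t)=d^{-2}$. There is a non-locking source with $|A|=d+1$ and words of lengths one and two such that:*

1. *For every $n\ge2$, the block ensemble $\{\rho_X^{A^n}\}$ has trivial classical and redundant parts.*
2. *The entropy rate is at least $\log d-\delta$.*
3. *The optimal rate, with or without entanglement, is within $\delta$ of $h_2(t)=O(d^{-2}\log d)$.*

*Proof.* Let $A=\mathbb C^d\oplus\mathbb C|\beta\rangle$, and let $P$ project onto $\mathbb C^d$. Put $|\Phi\rangle=d^{-1/2}\sum_{a=1}^d|aa\rangle$, with projector $\Phi$, and
$$\Sigma=\mathbb C|\Phi\rangle\oplus(\mathbb C^d\otimes|\beta\rangle).$$
The only word of length one is $P/d$. The words of length two are $(P\otimes P-\Phi)/(d^2-1)$ and finitely many states on $\Sigma$ that span all operators on $\Sigma$. We choose and weight them so that their average is maximally mixed on $\mathbb C^d\otimes A$. Let $\eta>0$ be the frequency of $\beta$. It can be made arbitrarily small by making words of length two rare.

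Averaged over the words for given cuts, each site either holds $\beta$ or is in the state $P/d$. A $\beta$ at site $i$ forces a cut at $i$, which makes the two sides conditionally independent. The conditional mutual information in Definition 4 is therefore at most $c+1$ times the probability that no $\beta$ occurs between $c$ and $n-c$. So the source is non-locking. The same description gives
$$(1-\eta)\log d\le s\le(1-\eta)\log d+h_2(\eta).\tag{12}$$

Next we decompose $\mathcal E_n$. Its span consists of the linear combinations of tensor products of $P$'s and operators on $\Sigma$, and it contains the projector onto the support. Let $\mathcal T_n$ be the Temperley–Lieb algebra, the unital algebra on $(\mathbb C^d)^{\otimes n}$ generated by the copies of $\Phi$ on neighbouring sites. Let $v$ range over the tensor products of $P$'s and operators $|a\beta\rangle\langle\Phi|$.

The operators $v$ are partial isometries with $v^\dagger v\in\mathcal T_n$. Their ranges are mutually orthogonal and span the support. The algebra generated by $\mathcal E_n$ is the span of the spaces $v\,\mathcal T_n\,v'^\dagger$. It therefore has the same blocks and multiplicities as $\mathcal T_n$.

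These are well known [16], [17]. The blocks are labelled by $j=n,n-2,\ldots\ge0$. Their multiplicities satisfy $d_{-1}=0$, $d_0=1$ and $d_{j+1}=d\,d_j-d_{j-1}$. Under the maximally mixed state, $j$ is the position after $n$ steps of the chain that starts at $0$ and moves to $j\pm1$ with probability $d_{j\pm1}/(d\,d_j)$. Inserting a pair in the state $\Phi$ does not change $j$.

Put $\lambda=td$, so that $\lambda+\lambda^{-1}=d$. The ratios $d_{j+1}/d_j$ decrease to $\lambda$. Thus the chain has speed $2t-1$, and $\log d_j=j\log\lambda+O(1)$. Given $i$ occurrences of $\beta$, the average state is a mixture of the normalised projectors $vv^\dagger$, so $j$ is distributed as after $n-2i$ steps. There are at most $n+1$ blocks. Consequently $h=0$ and
$$r=(1-2\eta)(2t-1)\log\lambda=(1-2\eta)\big(\log d-h_2(t)\big).$$
For small $\eta$, points 2 and 3 follow from (12) and Theorem 5.

The block ensemble also contains words truncated at the ends, and its span again contains the projector onto its support. Tracing out the second site of $o\otimes|\beta\rangle\langle\beta|$ shows that the span contains $P^{\otimes(n-1)}\otimes o$ for every operator $o$ on $\mathbb C^d$. The operators on one site, together with $\Phi$ on that site and its neighbour, generate all operators on the two sites. By induction, the generated algebra contains all operators on $(\mathbb C^d)^{\otimes n}$.

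The algebra also contains the operators $v$ and, by truncation on the left, the operators $|\beta\rangle\langle a|\otimes v$ with $v$ on $n-1$ sites. The images of $(\mathbb C^d)^{\otimes n}$ under these operators span the support. So the algebra is the full matrix algebra on the support, which proves point 1. ∎

## V. The optimal rate is not computable

Channel capacities can be uncomputable, in the presence of memory [18] and, according to a recent preprint, even without it [19]. We show that blind source coding has this property too, with essentially the largest possible gap.

**Lemma 9.** *For any finite set of operators on finitely many consecutive sites, there is a non-locking source with finitely many words and $s=\log|A|$ such that $\mathcal E_n$ has maximally mixed average and decomposes as the unital $*$-algebra generated by the translates of these operators inside $(0,n]$.*

*Proof.* By taking Hermitian parts, shifting and rescaling, we may assume that the operators $b_i$ are Hermitian, traceless and of norm at most one. Take the word $\mathbb 1/|A|$ of length one, and the pairs of words proportional to $\mathbb 1\pm b_i$, with equal probabilities within each pair.

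Given the cuts, the sites are maximally mixed. The quantity in Definition 4 is then an unconditional mutual information, which tends to zero by mixing. The span of $\mathcal E_n$ lies in the stated algebra and contains the identity and all the generators. Now apply the observation preceding Theorem 8. ∎

**Theorem 10.** *Fix $0<\epsilon<1$. Consider non-locking sources with finitely many words, rational probabilities and matrix entries in $\mathbb Q[i]$. No algorithm distinguishes the following two cases, even under the promise that one of them holds:*

1. *The optimal rate is $\log|A|$, even with unlimited entanglement.*
2. *The optimal rate is at most $\epsilon$, even without entanglement.*

*Proof.* By Rabin's construction [20], no algorithm decides, for a finite group presentation with a distinguished generator $g$, whether the group is trivial or $g\neq1$, given that one of these holds. We assume that the generators come with their inverses and that the relators include all words $aa^{-1}$. We encode the presentation in local moves, following [21].

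The *letters* are the generators, a blank $\square$, a probe $*$ and a data letter $\diamond$. The space $A$ has one dimension for each letter except $\diamond$, which carries a qudit $\mathbb C^d$. We allow the moves
$$w\leftrightarrow\square^{|w|},\qquad a\,\square\leftrightarrow\square\,a,\qquad *\diamond\square\,\square\leftrightarrow\diamond\,g*g,$$
for every relator $w$ and every letter $a$. Each qudit travels with its letter. We call the third move a *crossing*.

Apply Lemma 9 to the projectors onto the letters, the partial isometries performing the moves, and the crossings combined with each matrix unit on the crossed qudit. The resulting source has rational data. The moves divide the strings of $n$ letters into classes, and the projector onto each class is central in the generated algebra.

Suppose the group is trivial. Every generator can then be erased using a bounded number of spare blanks. With probability tending to one, a string contains a probe and enough blanks to erase all generators and to move probes past data letters at will. The class of such a string is determined by its numbers of probes and data letters. Every qudit can be crossed, so the algebra acts irreducibly on the span of the class. Thus weight $1-o(1)$ lies on $O(n^2)$ blocks of multiplicity one. Hence $h=r=0$, and Theorem 5 gives case 1.

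Suppose instead that $g\ne1$. Assign to each gap between consecutive data letters its value in the free product of the group with the free monoid on $*$. Elements of this monoid have unique normal forms $g_0*g_1*\cdots*g_k$, and the monoid is cancellative. Put $\kappa=g*g$. A crossing changes the values of the two adjacent gaps from $(u\,{*},v)$ to $(u,\kappa v)$, or back. No other move changes them.

Consider the middle letter of an occurrence of $\diamond\diamond\diamond$. Until it is first crossed, its left gap is a power of $\kappa$, and its right gap is a power of $*$. Since $g\ne1$, the former is never of the form $u\,{*}$, and the latter is never of the form $\kappa v$. So this letter is never crossed.

Within a class, the operators on all such qudits commute with the algebra. Each occurrence of $\diamond\diamond\diamond$ in a string therefore contributes a factor $d$ to every multiplicity in its class. Averaging over strings gives $r\ge(d/|A|)^3\log d$, and so
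$$s-r\le\log|A|-(d/|A|)^3\log d.$$
The difference $|A|-d$ is fixed by the presentation, so the right side tends to zero as $d\to\infty$. We can compute a $d$ for which it is below $\epsilon$, and this gives case 2. ∎

## VI. Discussion

For memoryless sources the cuts are deterministic, and Theorem 5 reduces to [7], and for pure states to the blind case of [4]. For Markov sources, its hypothesis follows from a condition of linear algebra. The argument is a quantum form of the principle that observable hidden Markov models have stable filters [22].

**Corollary 11.** *Suppose that for a Markov source and some $l$ the operators*
$$\sigma_v=\mathbb E\big[\rho_{\xi_1}\otimes\cdots\otimes\rho_{\xi_l}\,\big|\,\xi_1=v\big]$$
*are linearly independent. This holds in particular if the signal states $\rho_v$ are linearly independent. Then the source is non-locking, and its rate region is (4).*

*Proof.* The sequence $I(\xi_0:A^n)$ is nondecreasing and bounded, so $I(\xi_0:A_{(n,n+l]}|A^n)\to0$. By [14], a channel $A^n\to\xi_0A^n$ reconstructs the state of $\xi_0A^{n+l}$ with vanishing error.

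The error operator has the form $\sum_v\Delta_v\otimes\sigma_v$, where $v$ is the value of $\xi_{n+1}$. Linear independence implies $\|\Delta_v\|_1\to0$ for every $v$. So the same channel reconstructs the state of $\xi_0A^n\xi_{n+1}$. Data processing and the Alicki–Fannes inequality [23] give $I(\xi_0:\xi_{n+1}|A^n)\to0$. By the Markov property and the chain rule, the quantity in Definition 4 is at most $I(\xi_c:\xi_{n-c}|A_{c+1}\cdots A_{n-c-1})$, which therefore tends to zero. ∎

Some hypothesis is needed, because of locking [24]. Let the chain have states $(t,u,b)\in\{0,1\}^3$, where $u$ and $b$ are fresh uniform bits and $t_{i+1}=t_i\oplus u_i$. The signal is $|u\rangle\otimes\mathsf H^t|b\rangle$, with $\mathsf H$ the Hadamard gate. The states of $\mathcal E_n$ are orthogonal, so $s=h=2$ and $r=0$, and (4) would allow $Q=1$.

However, a unitary controlled by the $u_i$ turns a block into $|u^n\rangle\otimes(\mathsf H^{t_1})^{\otimes n}|b^n\rangle$. A code with fidelity tending to one must thus transmit $u^n$, together with $n$ qubits in each of two complementary bases. Apply it to $u^n$ and to halves of $n$ EPR pairs. The two basis tests commute, and their product projects onto the EPR pairs. The code therefore gives Bob mutual information $3n-o(n)$ with a reference, which requires $Q\ge\frac32$.

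The saving due to entanglement can also be a familiar invariant of a group.

**Corollary 12.** *Take a finitely presented group, and let $\mu$ be the law of a letter drawn uniformly from its generators, their inverses and a blank representing the identity. There is a non-locking source for which entanglement lowers the optimal rate by exactly half the Avez entropy $\lim_nS(\mu^{*n})/n$.*

*Proof.* Use the source of Theorem 10 without $*$ and $\diamond$. The algebra acts irreducibly on each class, so $r=0$ and $Y$ is the class of a uniformly random string. The class determines the value of the string in the group, so $h$ is at least the Avez entropy.

Conversely, divide the string into pieces of length $m$. With probability tending to one, there are enough blanks to rewrite each piece in turn as a fixed shortest word of the same value. The values of the pieces then determine the class. Hence $h\le S(\mu^{*m})/m$ for every $m$. ∎

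By the entropy criterion [10], entanglement helps for this source exactly when the random walk has a nonconstant bounded harmonic function. The number $h_2(t)$ of Theorem 8 is also a known invariant: it is the entropy of the shift on the Jones projections of index $d^2$, computed by Pimsner and Popa [25].

We end with three open questions. First, what is the rate region of a locking source? Theorem 5 gives only an outer bound there, and the example above shows that it need not be tight.

Secondly, our proof relies on the cuts, across which the source has no quantum correlations. Is there a similar theorem for general finitely correlated states, or for thermal states of spin chains?

Thirdly, Lemma 7 selects its windows by a pigeonhole argument and gives no useful bound on the error. How fast can the error decay at rates inside the region (4)?
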